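\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{ex}{Example}
\newcommand{\pc}{\operatorname{pc}}
\newcommand{\scr}{\operatorname{scr}}
\newcommand{\pos}{\operatorname{pos}}

\title{\LARGE \bf Positive-Column Words for Matrices with Positive Diagonals:\\ Beating Round Robin is NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A consensus system switches among $m$ stochastic matrices with positive diagonals. We ask how well the length of the shortest product with a positive column can be approximated. Applying the matrices in cyclic order is within a factor $m$ of the optimum. We prove that, for every fixed $m\ge2$ and $\varepsilon>0$, achieving the factor $m-\varepsilon$ is NP-hard, even for symmetric matrices on a network of maximum degree three. For gossip matrices, which average along matchings, cyclic orders achieve $m/2$, and $m/2-\varepsilon$ is NP-hard for every fixed $m\ge3$. The same thresholds hold for the shortest scrambling product and the shortest positive product.
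\end{abstract}

\section{Introduction}

In a consensus system, each of $n\ge2$ agents repeatedly replaces its value by a weighted average of the values available to it. If the network has several modes of operation, for instance because some links cannot be used together, the state evolves as
\begin{equation}
x(t)=A_{w_t}\,x(t-1).\label{sys}
\end{equation}
Here $M=\{A_1,\dots,A_m\}$ is a set of stochastic matrices and the schedule $w_1w_2\dots$ is ours to choose. We assume throughout that the matrices have \emph{positive diagonals}, so that no agent discards its own value.

Chevalier, Hendrickx and Jungers \cite{CHJ} showed that System (\ref{sys}) can be driven to consensus exactly when some product $A_w=A_{w_\ell}\cdots A_{w_1}$ has a positive column. The word $w=w_1\dots w_\ell$ is then called \emph{positive-column}, and repeating it gives a convergent schedule. They also proved that finding the shortest such word is NP-hard for matrices with positive diagonals \cite[Theorem 6]{CHJ}.

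Their reduction uses two matrices per Boolean variable and concerns the exact optimum. When there are only a few modes, there is an obvious approximate solution: \emph{round robin}, the schedule $12\dots m\,12\dots m\dots$ It ignores the network entirely, and yet it loses at most a factor $m$. One would expect to do better by looking at the network.

\begin{prob}\label{pb}
Fix $m$. Is there a polynomial-time algorithm that, given $m$ stochastic matrices with positive diagonals, approximates the length of the shortest positive-column word within a constant factor smaller than $m$?
\end{prob}

We show that there is none unless $\mathrm P=\mathrm{NP}$. The proof has two main steps. First, we construct paths on which a schedule can get ahead of round robin only by passing through many \emph{gates}, each offering a bounded number of choices. Secondly, we encode a constraint satisfaction problem along these paths at several scales, so that a bounded number of constraints is enough to exhaust the choices.

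\subsection{Synchronizing Words and Supersequences}

Without the assumption on the diagonals, positive-column words include the synchronizing words of automata. Their minimum length is NP-hard to approximate within any constant \cite{Ber}, and even within $n^{1-\varepsilon}$ \cite{GS}. These results cannot carry over to Problem \ref{pb}, where the factor $m$ is achievable.

The closest earlier results concern the shortest common supersequence of a list of words over $m$ letters. By Lemma \ref{paths} below, this is the special case of our problem in which the network consists of directed paths leaving a common root. That problem is NP-hard for two letters \cite{RU}, has no approximation scheme over a fixed alphabet unless $\mathrm P=\mathrm{NP}$ \cite{BDM}, and is hard to approximate within any constant when the alphabet is unbounded \cite{JL}. For a given $m$, this excludes some factor $1+\delta$. To our knowledge, the optimal factor in Problem \ref{pb} was not known for any $m\ge2$.

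\subsection{Related Problems and Applications}

A stochastic matrix is \emph{scrambling} if any two of its rows have a positive entry in a common column. These are the matrices that strictly decrease $\max_ix_i-\min_ix_i$ for every nonconstant $x$ \cite{Sen}. We write
$$\scr(M)\le\pc(M)\le\pos(M)$$
for the lengths of the shortest scrambling, positive-column and entrywise positive products, and call them the three \emph{indices} of $M$. They are studied for general sets in \cite{CGJH,BJO}. Our results apply to all three.

A \emph{gossip matrix} is a matrix $(I+P)/2$, where $P$ is a symmetric permutation matrix. It describes agents that average their values in disjoint pairs. A set of gossip matrices arises from any proper edge coloring of a network, and using the colors periodically is a classical way of spreading information \cite{LR}. For these sets the optimal factor turns out to be $m/2$.

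\subsection{Outline}

Section \ref{s:classical} recalls the hardness results that we use. Section \ref{s:from} expresses the indices in terms of subsequences. Section \ref{s:gap} contains the combinatorial part of the reduction, and Section \ref{s:hard} constructs the matrices. For matrices with positive diagonals, we establish
\begin{itemize}
\item the factor $m$ for cyclic schedules, and $m/2$ for gossip matrices (Proposition \ref{rr});
\item the NP-hardness of any smaller constant factor, for every fixed $m\ge2$ and $m\ge3$ respectively (Theorem \ref{main}, our main result);
\item the NP-hardness of approximating $\pc(M)$ within $2^{\log^{1-\varepsilon}n}$ when $m$ is unbounded and symmetry is not required (Proposition \ref{unb}).
\end{itemize}

\section{Classical Results on Approximation}\label{s:classical}

A \emph{label cover} instance consists of a simple bipartite graph $(U,V,E)$ in which all nodes of $U$ have the same positive degree, a finite set $\Lambda$ of labels, and a map $\pi_{uv}:\Lambda\to\Lambda$ for each edge. A labeling $\beta$ of $U\cup V$ satisfies the edge $uv$ if $\pi_{uv}(\beta(u))=\beta(v)$. The \emph{value} of the instance is the largest fraction of edges satisfied by a labeling.

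\begin{thm}[Arora et al.\ \cite{ALMSS}, Raz \cite{Raz}; see also \cite{Fei}]\label{lc}
For every $\gamma\in(0,1)$ there is a set $\Lambda$ for which it is NP-hard to distinguish instances of value $1$ from instances of value at most $\gamma$.
\end{thm}

We call the elements of $U$ \emph{variables}. Labels $a,a'$ of distinct variables $u,u'$ \emph{clash} if $\pi_{uv}(a)\ne\pi_{u'v}(a')$ for some common neighbor $v$. A \emph{local solution} of $Q\subseteq U$ is a map $Q\to\Lambda$ without clashes. The next lemma is the usual way of applying Theorem \ref{lc} to lists of labels.

\begin{lem}\label{lists}
Consider an instance of value at most $\gamma$, a set $U'\subseteq U$ with $|U'|\ge\delta|U|$, and a nonempty list of at most $h$ labels for each variable of $U'$. Draw a uniform edge $uv$, and then a uniform neighbor $u'$ of $v$. With probability at least $\delta^2-h^2\gamma$, the variables $u,u'$ are distinct, lie in $U'$, and every label in the list of $u$ clashes with every label in the list of $u'$.
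\end{lem}
\begin{proof}
The variable $u$ is uniform in $U$, and $u,u'$ are independent and identically distributed given $v$. By Jensen's inequality, both lie in $U'$ with probability at least $\delta^2$. Let $p$ be the probability that both lie in $U'$ and that the images of their lists under $\pi_{uv}$ and $\pi_{u'v}$ intersect. Disjoint images imply $u\ne u'$, so it suffices to show that $p\le h^2\gamma$.

Give each variable of $U'$ a random label from its list. Independently, let each $v$ choose a uniform neighbor $u'$ and, if $u'\in U'$, take the image under $\pi_{u'v}$ of a random label from the list of $u'$. Label the other nodes arbitrarily. The expected fraction of satisfied edges is at least $p/h^2$.
\end{proof}

The following result is needed only for Proposition \ref{unb}.

\begin{thm}[Dinur, Safra \cite{DS}]\label{mmsa}
Let $0<\varepsilon<1$. Given a formula of size $s$ that is an AND of ORs of ANDs of unnegated variables, it is NP-hard to approximate within $2^{\log^{1-\varepsilon}s}$ the least number of true variables in a satisfying assignment.
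\end{thm}

\section{From Products to Subsequences}\label{s:from}

The \emph{network} of $M$ has an arc of color $k$ from $j$ to $i\ne j$ whenever $(A_k)_{ij}>0$. For symmetric matrices we view it as an undirected graph. A walk \emph{spells} the sequence of its colors, and a \emph{path} is a walk, possibly empty, without repeated nodes. A word $w$ \emph{contains} a word $z$ if $z$ can be obtained by deleting letters of $w$. We say that $j$ \emph{reaches $i$ within $w$} if $w$ contains the word spelled by some path from $j$ to $i$. Allowing walks here changes nothing, since cycles can be deleted.

\begin{lem}\label{paths}
We have $(A_w)_{ij}>0$ if and only if $j$ reaches $i$ within $w$.
\end{lem}
\begin{proof}
Add a loop of every color at every node. Since the diagonals are positive, $(A_w)_{ij}>0$ exactly when a walk from $j$ to $i$ spells $w$. Deleting the loops and cycles of such a walk leaves a suitable path. Conversely, such a path can be padded with loops.
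\end{proof}

In particular, inserting letters in a word never destroys a positive entry. Call a word \emph{cyclic} if $w_{t+1}\equiv w_t+1 \pmod m$ for all $t$, or $w_{t+1}\equiv w_t-1\pmod m$ for all $t$. The first bound below is the familiar one for supersequences.

\begin{prop}\label{rr}
Let $M$ consist of $m\ge2$ stochastic matrices with positive diagonals. Suppose that one of its indices is finite and equal to $\ell$. Then a cyclic word of length at most $m\ell$ has the corresponding property. For gossip matrices, the length can be taken at most $m\ell/2$. In both cases the word can be found in polynomial time.
\end{prop}
\begin{proof}
Let $w$ be an optimal word, and let $d_t\in\{1,\dots,m\}$ be congruent to $w_{t+1}-w_t$. The increasing cyclic word that starts with $w_1$ and has length $1+\sum_td_t\le m\ell$ contains $w$.

Gossip matrices satisfy $A_k^2=A_k$, so for them $w_{t+1}\ne w_t$. The decreasing cyclic word that starts with $w_1$ and has length $1+\sum_t(m-d_t)$ then also contains $w$. The average of the two lengths is $1+m(\ell-1)/2\le m\ell/2$.

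Finally, a cyclic word of length $m(n-1)$ contains the word spelled by any path. It is therefore enough to test the cyclic words up to that length.
\end{proof}

\begin{ex}
Let the network be an undirected path with $2\ell$ edges, all of color $1$. Then $\pc(M)=\ell$, whereas a cyclic word needs $1+m(\ell-1)$ letters. The factor $m$ is thus tight for round robin. Here a better schedule is evident, and our task is to build networks in which it is hidden.
\end{ex}

\section{A Gap for Subsequences}\label{s:gap}

We treat two settings at once.
\begin{itemize}
\item In the \emph{general setting}, $m\ge2$, $\theta=m$, and every word is \emph{admissible}.
\item In the \emph{gossip setting}, $m\ge3$, $\theta=m/2$, and a word is \emph{admissible} if consecutive letters are different.
\end{itemize}
Fix $\eta>0$ such that $1/\eta$ is an integer, at least $4$. All constants depend only on the setting, on $m$ and on $\eta$.

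\subsection{Words That Are Rarely Contained Together}

We need many words of a common length $B$, only a bounded number of which fit into any word noticeably shorter than $\theta B$. In the general setting, this is a code that is list-decodable from insertions, as studied in \cite{HSS,GHS}. We give a direct construction that also covers the gossip setting.

\begin{lem}\label{slow}
There are constants $c\in(0,1]$ and $B_0$ with the following property. For every $B\ge B_0$, there is a random admissible word $z$ of length $B$ such that each word $W$ of length at most $(\theta-\eta)B$ contains $z$ with probability at most $e^{-cB}$.
\end{lem}
\begin{proof}
Extend $W$ by an infinite cyclic word, and match each letter of $z$ as early as possible. Then $W$ contains $z$ only if this takes at most $|W|$ steps. We use the following observation: if $g$ distinct positive integers are each capped at $g$, their mean is at least $(g+1)/2$.

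\emph{Gossip setting.} Let $z_1=1$, and let each further letter be uniform among those different from its predecessor. Given the past, the waiting times for the $m-1$ possible letters are distinct. The waiting time capped at $m-1$ thus has conditional mean at least $m/2$. By the Azuma--Hoeffding inequality, the sum of these $B-1$ times is at most $(m/2-\eta)B$ with probability exponentially small in $B$.

\emph{General setting.} Let $r_0=4m/\eta$. A \emph{run} consists of $r$ copies of a letter $k$, where $(k,r)$ is uniform in $\{1,\dots,m\}\times\{1,\dots,r_0\}$. Let $z$ consist of the first $B$ letters of a sequence of independent runs, and let $b=\lfloor 2B/(r_0+2)\rfloor$.

The mean length of a run is $(r_0+1)/2$. Given the past, the times needed to match the $mr_0$ possible runs are distinct, so the time capped at $mr_0$ has conditional mean at least $(mr_0+1)/2$. By the same inequality, the following two statements hold except with exponentially small probability. The first $b$ runs have total length at most $b(r_0+2)/2\le B$, so they form a prefix of $z$. Matching them takes at least
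$$bmr_0/2\ \ge\ (m-\eta/2)B-mr_0/2$$
steps. This exceeds $(m-\eta)B$ for large $B$.
\end{proof}

\begin{lem}\label{code}
There is an integer constant $K$ with the following property. Given a set of $s\ge2$ symbols, one can compute in time polynomial in $s$ a multiple $B$ of $1/\eta$, with $\ln s\le B=O(\log s)$, and an admissible word $z(\sigma)$ of length $B$ for each symbol $\sigma$, such that every word of length at most $(\theta-\eta)B$ contains $z(\sigma)$ for at most $K$ symbols.
\end{lem}
\begin{proof}
Let $B$ be the least multiple of $1/\eta$ that is at least $B_0$ and at least $(2/c)\ln s$. Let $\mathcal W$ be the set of words of length $\lfloor(\theta-\eta)B\rfloor$. For a suitable constant $K$, we have $|\mathcal W|\le m^{mB}\le s^{K-2}$.

Treat the symbols one at a time. Let $\nu(W)$ count the symbols already treated whose word is contained in $W$, and let
$$\Psi=\sum_{W\in\mathcal W}s^{\nu(W)}.$$
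If the next word is drawn as in Lemma \ref{slow}, the expected new value of $\Psi$ is at most $(1+se^{-cB})\Psi\le(1+1/s)\Psi$. Exhaustive search finds, in polynomial time, an admissible word that does at least as well. At the end $\Psi\le e|\mathcal W|\le s^K$, so $\nu(W)\le K$ for all $W\in\mathcal W$. Shorter words extend to words of $\mathcal W$.
\end{proof}

\subsection{Encoding a Label Cover Instance}

Because $K$ does not depend on the number of symbols, we can now fix the constants
$$h=\frac{4m^2K}{\eta^2},\qquad \alpha=\frac{\eta}{4mh},\qquad \gamma=\frac{\alpha^2}{128h^2},$$
$$\kappa=2^{-13}\alpha^5,\qquad R=2\lceil h/\kappa\rceil .$$
Take an instance from Theorem \ref{lc} for this $\gamma$, with $U=\{1,\dots,N\}$ and $N\ge2$. Put $L=N^h$.

\begin{defi}[Positions and symbols]
A \emph{position} is a tuple $p\in U^h$. We order the positions lexicographically and identify them with $1,\dots,L$. A \emph{symbol} at position $p$ is a pair $(p,a)$ with $a\in\Lambda^h$. It \emph{agrees} with a map $\beta:Q\to\Lambda$ if $a_k=\beta(p_k)$ for every $k$ such that $p_k\in Q$.
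\end{defi}

We apply Lemma \ref{code} to these $(N|\Lambda|)^h$ symbols.

\begin{defi}[Language of a set of variables]
A \emph{table} is a sequence $\sigma_1,\dots,\sigma_L$ in which $\sigma_p$ is a symbol at position $p$. Its \emph{word} is $z(\sigma_1)\cdots z(\sigma_L)$, of length $LB$. For $Q\subseteq U$, a \emph{$Q$-table} is a table whose symbols all agree with one local solution of $Q$. The set of words of $Q$-tables is denoted by $\mathcal L_Q$.
\end{defi}

A word that contains the word of a table, and is much shorter than $\theta LB$, must build up a lead over the pace of $\theta$ steps per letter. The next lemma shows that, for many values of this lead, only a few symbols allow it to be passed.

\begin{lem}[Gates]\label{gates}
For every word $W$ of length at most $(\theta-3\eta)LB$, there are $J\ge h\alpha L$ sets $T_1,\dots,T_J$, each of at most $h$ symbols, with the following property. Every table whose word is contained in $W$ has a subsequence $\tau_1,\dots,\tau_J$ with $\tau_j\in T_j$ for all $j$.
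\end{lem}
\begin{proof}
Let $\rho=\theta-2\eta$. For each integer $i$ with $0\le i<mL/\eta$, let \emph{window} $i$ consist of the letters $W_t$ with
$$i\eta B<t\le i\eta B+(\theta-\eta)B .$$
Call $(i,\sigma)$ a \emph{hit} if window $i$ contains $z(\sigma)$. By Lemma \ref{code}, there are at most $KmL/\eta$ hits. The \emph{height} of the hit $(i,\sigma)$ is $\rho(p-1)-i\eta$, where $p$ is the position of $\sigma$.

A \emph{level} is a multiple of $2m$ in $[0,\eta L)$. For each level $y$, let $S_y$ be the set of symbols that occur in hits with height in $(y-m,y+m]$. These intervals are disjoint, so at most $KmL/(\eta h)=\eta L/(4m)$ levels have $|S_y|>h$. There are at least $\eta L/(2m)$ levels. Hence at least $\eta L/(4m)=h\alpha L$ of them have $|S_y|\le h$. Let $T_1,\dots,T_J$ be the corresponding sets, in order of increasing level.

Now fix an occurrence in $W$ of the word of a table. Let $t_p$ be the place in $W$ of the last letter of $z(\sigma_p)$, let $t_0=0$, and define the \emph{lead}
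$$\lambda_p=\rho p-t_p/B .$$
Then $\lambda_0=0$, $\lambda_L\ge\eta L$, and $\lambda_p-\lambda_{p-1}<m$. Given a level $y$, let $p$ be the first index with $\lambda_p>y$. We have
$$y-m<\lambda_{p-1}\le y\qquad\text{and}\qquad t_p-t_{p-1}<\rho B .$$
Set $i=\lfloor t_{p-1}/(\eta B)\rfloor$. By the second inequality, $(i,\sigma_p)$ is a hit. Its height lies in $[\lambda_{p-1},\lambda_{p-1}+\eta)$, so $\sigma_p\in S_y$. Since $\lambda_p<y+m$, higher levels give strictly larger indices $p$.
\end{proof}

\begin{prop}\label{gap}
(a) If the instance has value $1$, one table is a $Q$-table for every $Q\subseteq U$.

(b) If the instance has value at most $\gamma$, then for every word $W$ of length at most $(\theta-3\eta)LB$ there is a set $Q$ of at most $R$ variables such that $W$ contains no word of $\mathcal L_Q$.
\end{prop}
\begin{proof}
For (a), take a labeling $\beta$ that satisfies all edges, and use the labels $(\beta(p_1),\dots,\beta(p_h))$ at position $p$. The restriction of $\beta$ to any $Q$ is a local solution.

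For (b), suppose that $W$ contains a word of $\mathcal L_Q$ whenever $|Q|\le R$, and take the gates $T_1,\dots,T_J$ of Lemma \ref{gates}. A \emph{$Q$-crossing} is a sequence $\tau_1\in T_1,\dots,\tau_J\in T_J$ of symbols that have strictly increasing positions and all agree with one local solution of $Q$. By Lemma \ref{gates}, $Q$-crossings exist whenever $|Q|\le R$. In particular, $J\le L$.

For such $Q$, let $f_Q(j)$ be the smallest position of $\tau_j$ over all $Q$-crossings. The function $f_Q$ is strictly increasing, being a minimum of strictly increasing functions. If $Q\subseteq Q'$, every $Q'$-crossing is a $Q$-crossing, so $f_Q\le f_{Q'}$.

\emph{Claim 1: If $|Q|\le R-2$, there is a set $Q'=Q\cup\{u,u'\}$ such that $f_{Q'}(j)>f_Q(j)$ for at least $\kappa L$ indices $j$.}

Starting from the empty set and applying Claim 1 a total of $R/2$ times, we obtain at least $hL$ strict increases. But $f_Q(j)$ is always the position of a symbol of $T_j$, so it can increase at most $h-1$ times. This allows at most $(h-1)J<hL$ increases, a contradiction. It remains to prove the claim. Write $f=f_Q$.

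\emph{Choice of a scale.} For each $j$, at most $h-1$ positions other than $f(j)$ occur in $T_j$. Each of them has a first coordinate at which it differs from $f(j)$, and some $k\in\{1,\dots,h\}$ is none of these coordinates. For this $k$:
\begin{quote}
$(*)$ every position in $T_j$ that shares its first $k-1$ coordinates with $f(j)$ also shares the $k$th.
\end{quote}
Fix $k$ such that $(*)$ holds for a set $I$ of at least $J/h\ge\alpha L$ indices $j$. For $b\in U^{k-1}$, the positions beginning with $b$ form an interval, which we call \emph{block} $b$.

\emph{Choice of blocks.} Call $u$ \emph{heavy} for $b$ if $f(j)$ begins with $(b,u)$ for at least $(\alpha/2)N^{h-k}$ indices $j\in I$. The pairs $(b,u)$ that are not heavy account for at most $\alpha L/2$ indices. Since $f$ is injective, each pair accounts for at most $N^{h-k}$ indices. Hence at least $(\alpha/2)N^k$ pairs are heavy.

Call $b$ \emph{rich} if it has at least $\alpha N/4$ heavy variables. The other blocks account for at most $(\alpha/4)N^k$ heavy pairs, so at least $(\alpha/4)N^{k-1}$ blocks are rich. For rich $b$, let $U_b$ be the first half, rounded up, of its heavy variables in increasing order. Then $|U_b|\ge\alpha N/8$. Moreover, for each $u\in U_b$, at least $\alpha N/8$ heavy variables are greater than or equal to $u$.

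\emph{Choice of $u$ and $u'$.} For rich $b$ and $u\in U_b$, let $j(b,u)$ be the first $j\in I$ such that $f(j)$ begins with $(b,u)$. Consider the symbols $(p,a)\in T_{j(b,u)}$ with $p$ in block $b$. By $(*)$, they all have $p_k=u$. Their labels $a_k$ form a nonempty list $\Lambda_{b,u}$ of size at most $h$.

Apply Lemma \ref{lists} to each rich block, with $U'=U_b$ and $\delta=\alpha/8$. It gives a probability of at least $\alpha^2/128$, and the distribution of the random pair does not depend on $b$. By averaging, there are variables $u<u'$ and at least $(\alpha^3/512)N^{k-1}$ rich blocks $b$ for which $u,u'\in U_b$ and every label of $\Lambda_{b,u}$ clashes with every label of $\Lambda_{b,u'}$. Let $Q'=Q\cup\{u,u'\}$.

\emph{Counting the increases.} Take one of these blocks, and let $j=j(b,u)$ and $j'=j(b,u')$, so that $j<j'$. Consider a $Q'$-crossing, with local solution $\beta$. The positions of $\tau_j$ and $\tau_{j'}$ are at least $f(j)$, so neither comes before block $b$. If $\tau_{j'}$ were in block $b$, then $\tau_j$ would be too. We would then have $\beta(u)\in\Lambda_{b,u}$ and $\beta(u')\in\Lambda_{b,u'}$, which is a clash.

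Therefore $f_{Q'}(j'')$ comes after block $b$ for every $j''\ge j'$. This includes every $j''\in I$ for which $f(j'')$ begins with $(b,u'')$ for some heavy $u''\ge u'$. There are at least $(\alpha N/8)(\alpha/2)N^{h-k}$ such indices, and $f_{Q'}>f$ at each of them. Different blocks give different indices, so the total is at least
$$\frac{\alpha^3}{512}N^{k-1}\cdot\frac{\alpha^2}{16}N^{h-k+1}=\kappa L .$$
This proves Claim 1.
\end{proof}

\section{Beating Round Robin: NP-hardness}\label{s:hard}

We now realize the languages $\mathcal L_Q$ as sets of paths. A positive column requires reaching all agents, including those on paths that a good schedule does not follow. We place many copies of the construction in series, so that reaching these agents at the end has negligible cost.

\begin{thm}\label{main}
Fix $\varepsilon>0$ and $m\ge2$, and let $\theta=m$. Given an integer $\ell$ and a set $M$ of $m$ symmetric stochastic matrices with positive diagonals, whose network is connected and has maximum degree at most three, it is NP-hard to distinguish between
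\begin{itemize}
\item[(i)] $\pc(M)\le\ell$ and $\pos(M)\le2\ell$;
\item[(ii)] $\scr(M)>(\theta-\varepsilon)\ell$ and $\pos(M)>2(\theta-\varepsilon)\ell$.
\end{itemize}
For $m\ge3$, the same holds for gossip matrices with $\theta=m/2$.
\end{thm}
\begin{proof}
Choose $\eta$ as in Section \ref{s:gap}, small enough that $(\theta-4\eta)/(1+\eta)^2\ge\theta-\varepsilon$, and keep the notation of that section. Taking disjoint copies of the label cover instance preserves its value, so we may assume that $N$ exceeds any given constant. We may also assume that every set of at most $R$ variables has a local solution. This can be checked in polynomial time. If it fails, the value is not $1$, and we output an instance of (ii): $\ell=1$ and a path of $4m$ edges colored alternately $1$ and $2$.

\emph{The graph.} We first define an undirected colored graph $H$. It has a \emph{source}, and a \emph{terminal} $v_Q$ for each $Q$ with $|Q|\le R$. For each such $Q$ and each local solution $\beta$ of $Q$, we create a chain of \emph{junctions} numbered $0,\dots,L$. Junction $0$ is the source, junction $L$ is $v_Q$, and the inner junctions are new nodes. For each symbol $\sigma$ at position $p$ that agrees with $\beta$, we join junction $p-1$ to junction $p$ by a new path that spells $z(\sigma)$.

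A path from the source to $v_Q$ cannot revisit a junction, so it follows one chain in increasing order. These paths therefore spell exactly the words of $\mathcal L_Q$.

Let $H_1=H$. Obtain $H_{d+1}$ by attaching a copy of $H_d$, by its source, to each terminal of $H$. Let $D=2m/\eta$, and let $G_0$ consist of two copies of $H_D$ whose sources are identified into one node, the \emph{root}. Since $h$, $R$, $|\Lambda|$ and $D$ are constants, $G_0$ can be built in polynomial time.

\emph{The matrices.} Replace each junction of $G_0$, of degree $g$ say, by a \emph{hub}. This is a binary tree of depth $\lceil\log_2g\rceil$ with $g$ leaves, each of which receives one of the $g$ edges. In the general setting, give all edges of the hub color $1$. In the gossip setting, color them properly with three colors. If two edges of the same color then meet at a leaf, separate them by a further hub edge of another color.

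The resulting graph $G$ is connected and has maximum degree at most three. In the gossip setting its coloring is proper, because the words $z(\sigma)$ are admissible. Let $\Delta_k$ be the Laplacian of the edges of color $k$. We take $A_k=I-\Delta_k/4$ in the general setting and $A_k=I-\Delta_k/2$ in the gossip setting. These matrices have the required form.

Inner junctions have degree at most $2|\Lambda|^h$, so their hubs have diameter at most a constant $e_1$. All hubs have diameter at most some $e_2=O(\log N)$. Put
$$\ell_0=LB+m(L-1)e_1+me_2,\qquad \ell=(D+2m)\ell_0 .$$
Since $B\ge\ln N$ and $L\ge N$, we have $\ell_0\le(1+\eta)LB$ for large $N$. Hence
\begin{equation}\label{ell}
\ell\le(1+\eta)^2DLB .
\end{equation}

\emph{Value $1$ implies (i).} Let $\sigma_1,\dots,\sigma_L$ be the table of Proposition \ref{gap}(a), and let $C=12\dots m$. The word $C^e$ contains every word of length at most $e$. The word
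$$Y=C^{e_2}z(\sigma_1)\,C^{e_1}z(\sigma_2)\cdots C^{e_1}z(\sigma_L)$$
has length $\ell_0$. In any copy of $H$, every node in the hub of the source reaches, within $Y$, some node in the hub of each terminal.

Fix a node $o$ in the hub of the root. Within $Y^D$, it reaches a node in the source hub of every copy of $H$. Each node of that copy is at distance at most $LB+(L-1)e_1+2e_2\le2\ell_0$ from the node reached. So $o$ reaches all of $G$ within the word $w=Y^DC^{2\ell_0}$, which has length $\ell$. By Lemma \ref{paths}, $A_w$ has a positive column. The matrix $A_wA_w^\top$ is then positive, and by symmetry it is a product of $2\ell$ matrices of $M$.

\emph{Value at most $\gamma$ implies (ii).} Contracting the hubs turns a path of $G$ into a walk of $G_0$ and only deletes letters from its word. If one node reaches another in $G$ within some word, the same thus holds for their images in $G_0$. It suffices to argue in $G_0$. Let $\mu=\lfloor(\theta-3\eta)LB\rfloor$.

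\emph{Claim 2: If $|W|\le d\mu$, the source of $H_d$ fails to reach some node of $H_d$ within $W$.}

Write $W=W'W''$ with $|W'|\le\mu$ and $|W''|\le(d-1)\mu$. By Proposition \ref{gap}(b), some terminal $v_Q$ of the first copy of $H$ is not reached within $W'$. This settles $d=1$. For $d>1$, by induction, $v_Q$ fails to reach some node of its copy of $H_{d-1}$ within $W''$. Every path from the source to that node passes through $v_Q$. Its first part does not fit in $W'$ and its second part does not fit in $W''$, so the path does not fit in $W$. This proves Claim 2.

Suppose that $|W|\le D\mu$. In each copy of $H_D$, choose a node that the root does not reach within $W$. From any node of $G_0$, all paths to one of these two nodes pass through the root. Hence no node reaches both, and $A_W$ is not scrambling.

Suppose now that $|W|\le2D\mu$, and write $W=W'W''$ with both parts of length at most $D\mu$. Apply Claim 2 to the reversal of $W'$. Since the graph is undirected, this gives a node $j$ of the first copy that does not reach the root within $W'$. Claim 2 also gives a node $i$ of the second copy that the root does not reach within $W''$. Then $j$ does not reach $i$ within $W$, so $A_W$ is not positive.

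Finally, $\eta B\ge1$ and (\ref{ell}) give $D\mu\ge(\theta-4\eta)DLB\ge(\theta-\varepsilon)\ell$. Thus (ii) holds, and Theorem \ref{lc} completes the proof.
\end{proof}

Since $\scr(M)\le\pc(M)$, cases (i) and (ii) separate each of the three indices by a factor $\theta-\varepsilon$. With Proposition \ref{rr}, this answers Problem \ref{pb}.

\begin{cor}
Assume $\mathrm P\ne\mathrm{NP}$ and fix $m\ge2$. For each of $\scr$, $\pc$ and $\pos$, the best constant approximation factor achievable in polynomial time is $m$ for sets of $m$ stochastic matrices with positive diagonals, and $m/2$ for sets of $m$ gossip matrices.
\end{cor}

For two gossip matrices the factor is $1$, and Proposition \ref{rr} computes the indices exactly. When $m$ is unbounded and links may be directed, a much simpler reduction gives a large gap.

\begin{prop}\label{unb}
Let $0<\varepsilon<1$. For sets of arbitrarily many stochastic matrices with positive diagonals, it is NP-hard to approximate $\pc(M)$ within $2^{\log^{1-\varepsilon}n}$.
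\end{prop}
\begin{proof}
Take a formula as in Theorem \ref{mmsa}, and use one color per variable. Create a root, and a terminal for each OR. For each AND below that OR, add a directed path from the root to the terminal that spells the variables of the AND in increasing order. Add arcs of every color from each terminal to the inner nodes of its paths. Choose stochastic matrices with positive diagonals and with this network. Their dimension is at most linear in the size of the formula.

No arc enters the root, so only its column can become positive. Let $k$ be the optimum of the formula. The letters of a positive-column word form a satisfying assignment, so $\pc(M)\ge k$. Conversely, the root reaches all terminals within the word that lists an optimal assignment in increasing order, and one more letter suffices for the other nodes. Thus $k\le\pc(M)\le k+1$, and we apply Theorem \ref{mmsa} with $\varepsilon/2$.
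\end{proof}

\section{Concluding Remarks}

For a fixed number of matrices with positive diagonals, no polynomial-time algorithm improves the constant worst-case factor of cyclic schedules, unless $\mathrm P=\mathrm{NP}$. This is a statement about the time at which influence has spread through the network. It does not address the asymptotic rate of convergence, which also depends on the weights.

Two questions remain. Our networks use cycles to offer a choice among labels, and we do not know whether the factor $m$ is still optimal on trees, a case closely tied to shortest common supersequences. Also, when $m$ is unbounded, a gap remains between Proposition \ref{unb} and the factor $n-1$ that follows from the spanning tree construction of \cite{CHJ}.

\begin{thebibliography}{99}

\bibitem{CHJ} P.-Y. Chevalier, J. M. Hendrickx, and R. M. Jungers. Reachability of consensus and synchronizing automata. arXiv:1505.00144, 2015.

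\bibitem{Ber} M. V. Berlinkov. Approximating the minimum length of synchronizing words is hard. \emph{Theory of Computing Systems}, 54, 2014.

\bibitem{GS} P. Gawrychowski and D. Straszak. Strong inapproximability of the shortest reset word. In \emph{Proc. MFCS}, 2015.

\bibitem{RU} K.-J. R\"aih\"a and E. Ukkonen. The shortest common supersequence problem over binary alphabet is NP-complete. \emph{Theoretical Computer Science}, 16, 1981.

\bibitem{BDM} P. Bonizzoni, M. Duella, and G. Mauri. Approximation complexity of longest common subsequence and shortest common supersequence over fixed alphabet. Technical report, Universit\`a degli Studi di Milano, 1994.

\bibitem{JL} T. Jiang and M. Li. On the approximation of shortest common supersequences and longest common subsequences. \emph{SIAM Journal on Computing}, 24, 1995.

\bibitem{Sen} E. Seneta. \emph{Non-negative Matrices and Markov Chains}. Springer, 1981.

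\bibitem{CGJH} P.-Y. Chevalier, V. V. Gusev, R. M. Jungers, and J. M. Hendrickx. Sets of stochastic matrices with converging products: bounds and complexity. arXiv:1712.02614, 2017.

\bibitem{BJO} V. D. Blondel, R. M. Jungers, and A. Olshevsky. On primitivity of sets of matrices. \emph{Automatica}, 61, 2015.

\bibitem{LR} A. L. Liestman and D. Richards. Network communication in edge-colored graphs: gossiping. \emph{IEEE Transactions on Parallel and Distributed Systems}, 4, 1993.

\bibitem{ALMSS} S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. \emph{Journal of the ACM}, 45, 1998.

\bibitem{Raz} R. Raz. A parallel repetition theorem. \emph{SIAM Journal on Computing}, 27, 1998.

\bibitem{Fei} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{Journal of the ACM}, 45, 1998.

\bibitem{DS} I. Dinur and S. Safra. On the hardness of approximating label-cover. \emph{Information Processing Letters}, 89, 2004.

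\bibitem{HSS} B. Haeupler, A. Shahrasbi, and M. Sudan. Synchronization strings: list decoding for insertions and deletions. In \emph{Proc. ICALP}, 2018.

\bibitem{GHS} V. Guruswami, B. Haeupler, and A. Shahrasbi. Optimally resilient codes for list-decoding from insertions and deletions. In \emph{Proc. STOC}, 2020.

\end{thebibliography}
\end{document}
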